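\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{A Random Split Method for Exact Inference\\ from Two Fits under an Unknown Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cheap Bootstrap builds an asymptotically exact confidence interval from two model fits, provided that the estimator has a centered normal limit. We show that two fits suffice without normality, symmetry, negligible bias, bootstrap consistency or a known rate. We cut the data into batches of random sizes and calibrate the interval by the randomness of the sizes. If the estimator converges, at a regularly varying rate of positive index, to any law with no atom at zero, the interval is asymptotically exact and shrinks at the estimator's own rate. In the classical normal case, the $95\%$ interval for the rate $\sqrt n$ is on average at most $2.01$ times as long as the Cheap Bootstrap interval. At high confidence, no equivariant splitting rule that is valid for all laws improves on the factor $2$. We also give finite-sample confidence balls in metric spaces, and determine exactly how many fits are needed when the batch sizes are not random.
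\end{abstract}

\section{Introduction}

Resampling turns an estimator into a confidence interval with little analysis, at the price of refitting it. When each fit is a large optimization or a training run, the number of fits is the main cost. The Cheap Bootstrap of \cite{lam} brought this number down to two: the original estimate and one resample estimate determine an asymptotically exact interval. Later work treated growing dimension \citep{lamliu} and higher-order accuracy \citep{hly}, and showed that the resulting Student interval is the shortest in a natural class with the same budget \citep{helam}.

These results rest on a centered normal limit. Normality leaves one unknown, the scale, and Student's ratio removes it. Many estimators for which an automatic method is wanted do not have such a limit. Isotonic and maximum score estimators have non-normal limits at the cube-root rate. Heavy-tailed averages have skewed stable limits at unknown rates. Optimally tuned smoothers have a bias as large as their noise. The failure can be severe: a resample reproduces the sample minimum with probability tending to $1-1/e$, and the one-resample interval for an endpoint is then a single wrong point.

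The general remedy is subsampling \citep{pr,bpr}, which learns the limit law from a growing number of fits. With a fixed number of resamples, calibration by ranks needs on the order of $1/\alpha$ of them at level $1-\alpha$ \citep{hall,pk}. This suggests that inference from two fits requires knowing the shape of the limit law.

We show that it does not. Two fits mislead when they agree with each other and are both far from the target. With equal batch sizes, a strongly biased estimator does this all the time. With fixed unequal sizes, some limit law still does it with probability $1/4$. If the sizes are random, however, the two errors are multiplied by random factors that are independent of the normalized errors. The probability of an accidental agreement can then be computed from the distribution of the sizes, which we choose. The limit law never has to be estimated.

Our main result is that this \emph{random split} gives an asymptotically exact interval from any number $K\geq2$ of fits, with length of the order of the estimation error (Theorem \ref{main}). Neither the limit law nor the rate needs to be known, and the fits use at most $n$ observations in total. We then find what this generality costs. For every $K$, at the rate $\sqrt n$ and as $\alpha\to0$, validity under all limit laws multiplies the shortest expected length in the normal case by exactly $2$, among equivariant splitting rules. The random split attains this factor (Theorem \ref{tight}).

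Two further results describe the scope of the idea. If the error decreases stochastically with the sample size at a given minimal polynomial speed, the split gives finite-sample confidence balls in any metric space, and no limit law need exist (Theorem \ref{metric}). If the batch sizes must be deterministic, a bounded valid interval exists if and only if $K^K\geq1/\alpha$, and an exact one if and only if $K!\geq1/\alpha$ (Theorem \ref{fixed}).

The closest earlier method is the HulC of \cite{hulc}, which reports the range of about $\log_2(2/\alpha)$ fits on equal batches. It needs no rate, but the median bias of the limit must be known, or be estimated by subsampling. Its unimodal variant, which builds on \cite{lanke}, can use fewer batches but needs the mode of the limit to be at the target. Student intervals from batches are classical under normality \citep{schmeiser,im}, and \cite{helam} allow deterministic unequal sizes in that setting.

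Several of our ingredients are also known. The calibration is a randomization test in the sense of \cite{fisher} and \cite{pitman}, and we use the spherical view of Student's statistic found in \cite{hotelling} and \cite{efron}. Comparing different sample sizes to expose a bias is the idea of Richardson extrapolation. Reading the rate from the logarithm of a spread follows \cite{bpr}. To our knowledge, the use of random batch sizes as the source of the calibration is new, as are the four theorems.

Section \ref{sec:basic} defines the interval and states its guarantee. Section \ref{sec:theory} proves exactness and studies length. Section \ref{sec:metric} treats metric spaces, Section \ref{sec:fixed} treats fixed batch sizes, and Section \ref{sec:disc} discusses limitations. The Appendix has the remaining proofs and the statements of the background results that we use.

\section{Random-Split Confidence Intervals}\label{sec:basic}

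Let $X_1,X_2,\ldots$ be i.i.d., of which we observe the first $n$, and let $\psi\in\mathbb R$ be the target. We write $\hat\psi_m$ for the estimator computed from $m$ observations. Its tuning parameters may depend on $m$, and each fit may use its own independent random seed.

\begin{assumption}[Existence of a limit law]\label{ass}
We have $\tau_m(\hat\psi_m-\psi)\Rightarrow J$ as $m\to\infty$, where $J(\{0\})=0$, $\tau_m>0$, and $x\mapsto\tau_{\lfloor x\rfloor}$ is regularly varying with some index $\beta>0$.
\end{assumption}

Thus $\tau_m$ is $m^\beta$ times a slowly varying factor, such as a power of $\log m$. The law $J$ may be skewed, one-sided or discrete, and need not have moments. It may even be a point mass away from zero, in which case the error is all bias. Under the usual non-degeneracy conditions, the assumption covers:
\begin{itemize}
\item cube-root estimators, with $\beta=1/3$ \citep{kp};
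\item means attracted to a stable law of index $a\in(1,2)$, with $\beta=1-1/a$;
\item univariate kernel estimates at the optimal bandwidth, with $\beta=2/5$;
\item sample extremes as estimates of an endpoint;
\item optimal values of stochastic programs with several solutions, with $\beta=1/2$ \citep{shapiro}.
\end{itemize}

Fix $K\geq2$ and $\alpha\in(0,1)$. Draw independent standard normal variables $N_1,\ldots,N_K$, independently of the data, and set
\begin{equation}\label{design}
c_j=\frac{N_j^2}{N_1^2+\cdots+N_K^2},\qquad m_j=\lceil(n-K)c_j\rceil .
\end{equation}
Since $\sum_jm_j\leq n$, we can fit the estimator on disjoint batches of sizes $m_1,\ldots,m_K$. Call the results $Y_1,\ldots,Y_K$. No other fit is needed.

Let $b>0$ be a value, known or estimated, for the index $\beta$. With $|\cdot|$ the Euclidean norm, define
$$u=u(c,b)=\frac{(c_1^b,\ldots,c_K^b)}{|(c_1^b,\ldots,c_K^b)|},\qquad e(\theta)=\big(u_j(Y_j-\theta)\big)_{j=1}^K .$$
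Let $u'=u(c',b)$, where $c'$ is an independent copy of $c$, and let $P'$ denote probability over $c'$ alone. The random-split interval is
\begin{equation}\label{CI}
\I=\{\theta:p(\theta)>\alpha\},\qquad p(\theta)=P'\big(|\ip{u'}{e(\theta)}|\geq|\ip{u}{e(\theta)}|\big).
\end{equation}
When $\beta$ is unknown, the same fits estimate it. With $D=\max_jY_j-\min_jY_j$, take
\begin{equation}\label{rate}
\hat\beta=-\frac{\log D}{\log n}\ \text{ if }0<D<1,\qquad \hat\beta=1\ \text{ otherwise}.
\end{equation}

\begin{theorem}[Exactness under an unknown law and rate]\label{main}
Suppose that Assumption \ref{ass} holds and $K\geq2$. Let $b$ be $\beta$, or $\hat\beta$ from \eqref{rate}, or any other positive consistent estimator of $\beta$. Then $\I$ is a nonempty bounded interval, and as $n\to\infty$,
$$P(\psi\in\I)\to1-\alpha,\qquad \sup_{\theta\in\I}|\theta-\psi|=O_p(1/\tau_n).$$
The probability is over the data, the seeds and the split.
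\end{theorem}

The two conclusions matter together. Correct limiting coverage alone is easy to obtain from intervals that are too long by a diverging factor.

\subsection{Comparisons with Existing Methods}

Table \ref{compare} lists what each method requires. The existing methods that use few fits need information on where $J$ lies relative to zero. Those that need no such information reproduce $J$ by resampling.

\begin{table}[ht]
\centering
\caption{Requirements for a two-sided $95\%$ interval.}\label{compare}
\begin{tabular}{llc}
Method & Requirement on $J$ & Fits\\ \hline
Cheap Bootstrap, batching & centered normal & 2\\
HulC & median zero & 5 or 6\\
Unimodal HulC (conservative) & unimodal with mode zero & 2 or more\\
Bootstrap of \cite{pk} & reproduced by the bootstrap & 40\\
Subsampling & continuous & $\to\infty$\\
Random split & no atom at zero & 2
\end{tabular}
\end{table}

\subsection{Closed Forms at the Square-Root Rate}\label{sec:closed}

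For any $b$, define
$$\bar Y=\sum_ju_j^2Y_j,\qquad S^2=\sum_ju_j^2(Y_j-\bar Y)^2,\qquad q_K(a)=\frac{t_{K-1,1-a/2}}{\sqrt{K-1}},$$
where $t_{\nu,\gamma}$ is the $\gamma$-quantile of Student's distribution with $\nu$ degrees of freedom. When $b=1/2$ we have $u_j^2=c_j$, and $\bar Y\pm q_K(\alpha)S$ is the Student interval for unequal batches. Proposition \ref{shape} shows that in this case
\begin{equation}\label{outer}
\I\subset\big[\bar Y-q_K(\alpha/2^{K-1})S,\ \bar Y+q_K(\alpha/2^{K-1})S\big].
\end{equation}
So for every estimator with $\beta=1/2$, the Student interval becomes valid once the batch sizes are drawn from \eqref{design} and $\alpha$ is divided by $2^{K-1}$. Table \ref{crit} shows the effect for small $K$.

\begin{table}[ht]
\centering
\caption{Critical values at $\alpha=0.05$. The last row bounds the ratio of the expected length of $\I$ to that of the Cheap Bootstrap in the normal limit.}\label{crit}
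\begin{tabular}{lcccc}
Number of fits $K$ & 2 & 3 & 4 & 5\\ \hline
Normal limit, $t_{K-1,1-\alpha/2}$ & 12.71 & 4.30 & 3.18 & 2.78\\
Unknown limit, $t_{K-1,1-\alpha/2^K}$ & 25.45 & 8.86 & 6.90 & 6.36\\
Ratio, rounded up & 2.01 & 2.06 & 2.17 & 2.30
\end{tabular}
\end{table}

For $K=2$ and $b=1/2$, the exact interval is itself explicit (Appendix \ref{app:theory}). Here $S=\sqrt{c_1c_2}\,|Y_1-Y_2|$. On the side of $\bar Y$ where $Y_j$ lies, $\I$ extends a distance
\begin{equation}\label{two}
S\cot\frac{\pi\alpha}4\ \text{ if }c_j>\sin^2\frac{\pi\alpha}2,\qquad S\cot\frac{\pi(1+\alpha)}4\ \text{ otherwise}.
\end{equation}
At $95\%$, nine splits out of ten give $\bar Y\pm25.45\,S$.

\section{Theory of the Random Split}\label{sec:theory}

\subsection{Asymptotic Exactness}\label{sec:exact}

The proof of Theorem \ref{main} uses a pivot and a description of the set obtained by inverting it. For $b>0$, $x\in\mathbb R^K$ and $t\geq0$, let
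$$F_b(x,t)=P\big(|\ip{u(c,b)}{x}|\geq t\big).$$

\begin{proposition}[A pivot for every error vector]\label{pivot}
The function $F_b(x,t)$ is jointly continuous in $(b,x,t)$ on the set where $x\neq0$. If $\xi$ is a random vector that is independent of $c$ and almost surely nonzero, then $F_b(\xi,|\ip{u(c,b)}{\xi}|)$ is uniform on $(0,1)$.
\end{proposition}

\begin{proof}
The map $c\mapsto u(c,b)$ is a diffeomorphism from the open simplex onto the open positive orthant of the unit sphere, so $u(c,b)$ has a density on the sphere. For $x\neq0$, each set $\{w:|\ip wx|=t\}$ is a null subset of the sphere. Hence $|\ip{u(c,b)}x|$ has no atoms, and continuity follows by dominated convergence. The second claim is the probability integral transform, applied conditionally on $\xi$.
\end{proof}

\begin{proposition}[Shape of the confidence set]\label{shape}
The set $\I$ is an interval containing $\bar Y$. For each compact $\mathcal B\subset(0,\infty)$ there is $\delta\in(0,\pi/2)$, depending only on $\mathcal B$, $K$ and $\alpha$, such that
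$$\I\subset[\bar Y-S\cot\delta,\ \bar Y+S\cot\delta]\qquad\text{whenever }b\in\mathcal B .$$
For $b=1/2$ one can take $\cot\delta=q_K(\alpha/2^{K-1})$.
\end{proposition}

\begin{proof}
Let $r=e(\bar Y)$ and $s=\bar Y-\theta$. Then $r\perp u$, $|r|=S$ and $e(\theta)=r+su$. Put $a=\ip{u'}r$ and $\rho=\ip{u'}u$, so that $0<\rho<1$ almost surely. The event in \eqref{CI} is $|a+\rho s|\geq|s|$. It says that $s$ lies in the closed interval with endpoints
\begin{equation}\label{ends}
\frac{a}{1-\rho}\quad\text{and}\quad-\frac{a}{1+\rho},
\end{equation}
which contains $0$. Therefore $p(\bar Y)=1$, and $p$ does not increase as $\theta$ moves away from $\bar Y$ in either direction. This proves the first claim.

For unit vectors $v$ we have $F_b(v,1)=0$. By uniform continuity there is $\delta$ such that $F_b(v,\cos\delta)\leq\alpha$ for all unit $v$ and all $b\in\mathcal B$. If $|s|>S\cot\delta$, then $v=e(\theta)/|e(\theta)|$ satisfies $|\ip uv|>\cos\delta$, and so $p(\theta)\leq\alpha$.

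For $b=1/2$, the vector $u$ is uniform on the positive orthant of the sphere. Let $\sigma$ be the uniform probability on the whole sphere. By the definition of Student's distribution,
\begin{equation}\label{cap}
\sigma\{w:|\ip wv|\geq\cos\delta\}=\alpha/2^{K-1}\qquad\text{when }\cot\delta=q_K(\alpha/2^{K-1}).
\end{equation}
This set is symmetric about the origin, so at most half of its measure lies in the positive orthant. The orthant has measure $2^{-K}$, which gives $F_{1/2}(v,\cos\delta)\leq\alpha$.
\end{proof}

The proof also shows how to compute $\I$. Let $s_+\geq0$ and $-s_-\leq0$ be the two numbers in \eqref{ends}. The interval extends below $\bar Y$ by the $(1-\alpha)$-quantile of $s_+$, and above $\bar Y$ by that of $s_-$. These quantiles require draws of $c'$ but no refitting.

\begin{proof}[Proof of Theorem \ref{main}]
Let $W_n=\tau_n(Y_1-\psi,\ldots,Y_K-\psi)$. Given $c$, the fits are independent and $m_j/n\to c_j>0$. Regular variation gives $\tau_{m_j}/\tau_n\to c_j^\beta$. By Assumption \ref{ass} and dominated convergence over $c$,
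\begin{equation}\label{joint}
(c,W_n)\Rightarrow(c,W),\qquad W_j=c_j^{-\beta}\xi_j,
\end{equation}
where $\xi_1,\ldots,\xi_K$ are i.i.d.\ with law $J$ and are independent of $c$. The vector $\xi$ is almost surely nonzero.

We first check that $\hat\beta$ is consistent. The coordinates of $W$ are all equal only if $\xi$ is a multiple of $u(c,\beta)$. Given $\xi\neq0$, this has probability zero. Hence $\tau_nD$ converges in distribution to a strictly positive variable, and $\log D=-\log\tau_n+O_p(1)$. Since $\log\tau_n/\log n\to\beta$, we obtain $\hat\beta\to\beta$ in probability.

For any consistent $b$, Slutsky's theorem gives $(b,c,W_n)\Rightarrow(\beta,c,W)$. Let $x_n=\tau_ne(\psi)$, whose coordinates are $u_j(c,b)W_{n,j}$. Jointly with $(b,c)$, it converges in distribution to a positive multiple of $\xi$. The function $x\mapsto F_b(x,|\ip ux|)$ is unchanged when $x$ is multiplied by a positive number. Proposition \ref{pivot} and the continuous mapping theorem therefore give
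$$p(\psi)=F_b\big(x_n,|\ip{u(c,b)}{x_n}|\big)\ \Rightarrow\ F_\beta\big(\xi,|\ip{u(c,\beta)}{\xi}|\big),$$
and the limit is uniform. Thus $P(\psi\in\I)\to1-\alpha$.

Finally, apply Proposition \ref{shape} with $\mathcal B=[\beta/2,2\beta]$, which contains $b$ with probability tending to one. Both $|\bar Y-\psi|$ and $S$ are at most $\max_j|Y_j-\psi|=O_p(1/\tau_n)$. This proves the second conclusion.
\end{proof}

The data enter the proof only through \eqref{joint}. This gives two extensions. The first covers known rates that are not polynomial, such as logarithmic ones.

\begin{proposition}[Other rates and serial dependence]\label{ext}
\leavevmode
\begin{enumerate}
\item In Assumption \ref{ass}, replace regular variation by the condition that $\tau_m$ is known and nondecreasing, with $\tau_m\to\infty$ and $\tau_{m+1}/\tau_m\to1$. Put $k=\lfloor n/K\rfloor$, use the sizes $m_j=\min\{m:\tau_m\geq\sqrt{c_j}\,\tau_k\}$, and take $b=1/2$. Then Theorem \ref{main} holds with $\tau_k$ in place of $\tau_n$.
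\item Theorem \ref{main} holds for stationary strongly mixing data if the batches are consecutive stretches separated by gaps of length $\lfloor\sqrt n\rfloor$, with $n$ replaced by $n-K\lfloor\sqrt n\rfloor$ in \eqref{design}.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, $m_j\leq k$, $m_j\to\infty$ and $\tau_{m_j}/\tau_k\to\sqrt{c_j}$. So \eqref{joint} holds with normalization $\tau_k$ and exponent $1/2$. In the second case, given $c$, the joint distribution function of the fits differs from the product of its marginals by at most $K-1$ times the mixing coefficient at lag $\lfloor\sqrt n\rfloor$. Stationarity identifies the marginals, and \eqref{joint} follows.
\end{proof}

\subsection{Interval Tightness}\label{sec:tight}

We compare procedures in the limit experiment given by \eqref{joint}. One observes
\begin{equation}\label{limit}
Y_j=\psi+c_j^{-\beta}\xi_j,\quad j=1,\ldots,K,\qquad \xi_j\ \text{i.i.d.\ with law }J,
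\end{equation}
where $\beta$ is known and lengths are in units of $1/\tau_n$.

A \emph{rule} has a random seed $\omega$. It chooses each fraction $c_j>0$ as a function of $\omega$ and $Y_1,\ldots,Y_{j-1}$, subject to $\sum_jc_j\leq1$. It then reports a set $C\subset\mathbb R$, depending measurably on $\omega$ and $Y$. We call the rule
\begin{itemize}
\item \emph{valid} if $P(\psi\in C)\geq1-\alpha$ for every $\psi$ and every $J$ with a density;
\item \emph{exact} if equality holds for all such $\psi$ and $J$;
\item \emph{equivariant} if replacing every $Y_j$ by $a+\lambda Y_j$, with $\lambda>0$, leaves the fractions unchanged and replaces $C$ by $a+\lambda C$.
\end{itemize}
Equivariance corresponds to the homogeneity condition of \cite{helam}. The random split with $b=\beta$ is equivariant, and it is exact by Proposition \ref{pivot}.

Take $\beta=1/2$, and let $\ell(C)$ be the expected Lebesgue measure of $C$ when $J=N(0,1)$. The benchmark is
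$$L_K(\alpha)=2q_K(\alpha)\,E\chi_{K-1}.$$
This is the expected length of the limiting Cheap Bootstrap interval with $K-1$ resamples, and also of the Student interval from $K$ batches.

\begin{theorem}[The price of an unknown limit law]\label{tight}
Let $K\geq2$ and $\beta=1/2$, and let $\ell^*_K(\alpha)$ be the infimum of $\ell(C)$ over all valid equivariant rules.
\begin{enumerate}
\item We have $\ell^*_K(\alpha)\leq\ell(\I)\leq L_K(\alpha/2^{K-1})$ for every $\alpha$, and
$$\lim_{\alpha\to0}\frac{\ell^*_K(\alpha)}{L_K(\alpha)}=\lim_{\alpha\to0}\frac{\ell(\I)}{L_K(\alpha)}=2 .$$
\item For every $\alpha$, the interval $\I$ minimizes $\ell$ among exact equivariant rules whose fractions are drawn in advance from \eqref{design}.
\end{enumerate}
\end{theorem}

The factor $2$ has a simple source. Batch sizes randomize the magnitudes of the coordinates of $u$, but not their signs. If $J$ is symmetric, the errors supply random signs. Then $\ip u\xi/|\xi|$ has the law it would have if $u$ were uniform on the whole sphere, and the unadjusted interval $\bar Y\pm q_K(\alpha)S$ is exact. Without symmetry, the missing signs can multiply the error probability by $2^{K-1}$. Student quantiles grow like $\alpha^{-1/(K-1)}$, so the length doubles. The lower bound shows that no other choice of sizes, even a sequential one, avoids this loss.

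\section{Finite-Sample Confidence Balls in Metric Spaces}\label{sec:metric}

Let $\psi$ and $\hat\psi_m$ now take values in a separable metric space with distance $d$. The data are i.i.d., the split is \eqref{design}, and $D=\max_{i,j}d(Y_i,Y_j)$. In this section $\beta>0$ is chosen by the user as a lower bound on the speed at which more data help.

Write $\angle$ for the angle between two vectors, and take square roots of vectors coordinatewise. Let $\delta$ be as in \eqref{cap}, and set
\begin{equation}\label{ball}
\delta_n=\delta-\angle(\sqrt c,\sqrt m),\qquad
\mathcal R=\Big\{\theta:\max_jd(Y_j,\theta)\leq\frac{D}{1-e^{-4\beta\delta_n}}\Big\},
\end{equation}
where $m=(m_1,\ldots,m_K)$. If $\delta_n\leq0$, let $\mathcal R$ be the whole space. The correction to $\delta$ accounts for rounding. Since $|\sqrt m-\sqrt{(n-K)c}\,|^2\leq K$, the sine of this correction is at most $\sqrt{K/(n-K)}$.

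\begin{theorem}[Validity when errors decrease with the sample size]\label{metric}
\leavevmode
\begin{enumerate}
\item Let $G_1\leq G_2\leq\cdots\leq G_n$ be any distribution functions on $[0,\infty)$, and put
$$\Delta_k=\sup_t\big|P\big(k^\beta d(\hat\psi_k,\psi)\leq t\big)-G_k(t)\big| .$$
For every $n>K$,
$$P(\psi\in\mathcal R)\geq1-\alpha-2K\,E\Delta_{m_1}.$$
In particular, the coverage is at least $1-\alpha$ if $k^\beta d(\hat\psi_k,\psi)$ is stochastically nonincreasing in $k$.
\item Suppose that $\tau_kd(\hat\psi_k,\psi)\Rightarrow J$, where $J(\{0\})=0$ and $\tau$ is regularly varying with index at least $\beta$. Then $\liminf_nP(\psi\in\mathcal R)\geq1-\alpha$, and $\mathcal R$ has diameter $O_p(1/\tau_n)$.
\end{enumerate}
\end{theorem}

Nothing in the bound depends on the dimension. For example, consider a univariate kernel density estimator at its optimal bandwidth. Under standard conditions, its $L^2$ error multiplied by $k^{2/5}$ converges in probability to a positive constant \citep{hall84}. Two fits then give an $L^2$ confidence ball for the density itself, of radius $O_p(n^{-2/5})$, without undersmoothing or bias estimation. The coverage here is for each fixed density, so it does not conflict with the impossibility of honest adaptive inference \citep{low}.

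\section{Fixed Batch Sizes}\label{sec:fixed}

One may prefer a guarantee that holds conditionally on the batch sizes. We return to \eqref{limit}, with any known $\beta>0$, and require the fractions to be deterministic. The set $C$ may still use the seed. A rule is \emph{bounded} if $C$ is almost surely bounded when $\psi=0$ and $J=N(0,1)$.

\begin{theorem}[Number of fits without random sizes]\label{fixed}
Consider rules with $K\geq2$ deterministic fractions.
\begin{enumerate}
\item A bounded valid rule exists if and only if $K^K\geq1/\alpha$.
\item A bounded exact rule exists if and only if $K!\geq1/\alpha$.
\end{enumerate}
In both cases the rule can be taken to be equivariant and to report a bounded interval for every $Y$.
\end{theorem}

With two fits, random sizes are therefore necessary at every confidence level above $75\%$. With fixed sizes, validity at $95\%$ takes three fits and exactness takes four. At $99\%$ the numbers are four and five. In general both are asymptotic to $\log(1/\alpha)/\log\log(1/\alpha)$. This is of smaller order than the number used by the HulC, although nothing is assumed about the median.

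\section{Discussion}\label{sec:disc}

Inference from two fits depends on knowing how the error scales with the sample size, and that scaling can be read from the fits themselves. The shape of the error distribution is not needed. Our results are theoretical, and we note four points about their scope.

\medskip\noindent\emph{Uniformity: }Theorem \ref{main} concerns a fixed data distribution. Near a boundary or a selection threshold, the normalized error can have different laws at sample sizes of the same order. Subsampling can then fail to be uniformly valid \citep{ag}, and so can the random split. Theorem \ref{metric} bounds the loss in coverage of $\mathcal R$ in terms of the $\Delta_k$.

\medskip\noindent\emph{Unknown rates: }The estimator \eqref{rate} converges only logarithmically, and it depends on the unit of measurement. When a lower bound on the index is available, the region \eqref{ball} avoids both drawbacks at the cost of being conservative.

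\medskip\noindent\emph{Nested sampling: }The estimator may be randomized. Suppose that each fit averages a number of simulation runs proportional to its batch size. Under the conditions of \citet[Section 4]{lam}, Assumption \ref{ass} then holds with $\beta=1/2$. Two such fits give exact limiting coverage for the combined data and simulation error.

\medskip\noindent\emph{Overlapping batches: }Theorems \ref{tight} and \ref{fixed} concern disjoint batches. We have not determined whether overlapping batches can reduce the factor $2$, nor which distribution of sizes is best at a fixed $\alpha$ when $K$ is large.

\appendix

\section{Proofs for Sections \ref{sec:basic} and \ref{sec:theory}}\label{app:theory}

\begin{proof}[Proof of \eqref{two}]
If $S=0$, then $\I=\{\bar Y\}$ by Proposition \ref{shape}. Otherwise, let $\theta$ lie on the same side of $\bar Y$ as $Y_j$, and define $\gamma\in(0,\pi/2)$ by $|\theta-\bar Y|=S\cot\gamma$.

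The line through $e(\theta)=r+su$ is obtained by turning the line through $u$ by the angle $\gamma$, in the direction that decreases coordinate $j$. The directions $w$ with $|\ip w{e(\theta)}|\geq|\ip u{e(\theta)}|$ form, modulo $\pi$, the arc of length $2\gamma$ that starts at $u$ and runs in that direction. Such an arc leaves the positive quadrant after the angle $g=\arcsin\sqrt{c_j}$, and returns to it, modulo $\pi$, after $g+\pi/2$. Since $u'$ is uniform on the quarter circle,
$$p(\theta)=\frac2\pi\Big[\min(2\gamma,g)+\big(2\gamma-g-\pi/2\big)_+\Big].$$
If $g>\pi\alpha/2$, this exceeds $\alpha$ exactly when $\gamma>\pi\alpha/4$. If $g\leq\pi\alpha/2$, it does so exactly when $\gamma>\pi(1+\alpha)/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tight}, part 1]
Under $J=N(0,1)$, the variable $S$ has the law $\chi_{K-1}$. So \eqref{outer} gives $\ell(\I)\leq L_K(\alpha/2^{K-1})$. The tail of Student's distribution gives
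\begin{equation}\label{tail}
L_K(a)\sim\text{const}\cdot a^{-1/(K-1)}\qquad(a\to0).
\end{equation}
Hence $\limsup_{\alpha\to0}\ell(\I)/L_K(\alpha)\leq2$. For the lower bound, fix a valid equivariant rule and take $\psi=0$. Probabilities below refer to $J=N(0,1)$.

\medskip\noindent\underline{Step 1.} We reduce the rule to a Student variable. Define
$$w_j=\sum_{i\leq j}c_i,\qquad \bar Y_j=\frac1{w_j}\sum_{i\leq j}c_iY_i,\qquad Z_j=\sqrt{w_j}\,\bar Y_j,\qquad R_j=\frac{Y_j-\bar Y_{j-1}}{\sqrt{1/c_j+1/w_{j-1}}}\quad(j\geq2).$$
Let $\mathcal F_j$ be generated by $\omega,R_2,\ldots,R_j$. By translation invariance and induction, the differences among $Y_1,\ldots,Y_j$ and the fractions $c_1,\ldots,c_{j+1}$ are $\mathcal F_j$-measurable. Moreover,
$$Z_{j+1}=\frac{\sqrt{w_j}\,Z_j+\sqrt{c_{j+1}}\,\xi_{j+1}}{\sqrt{w_{j+1}}},\qquad
R_{j+1}=\frac{\sqrt{w_j}\,\xi_{j+1}-\sqrt{c_{j+1}}\,Z_j}{\sqrt{w_{j+1}}}.$$
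This is an $\mathcal F_j$-measurable rotation of $(Z_j,\xi_{j+1})$. If $Z_j$ is standard normal given $\mathcal F_j$, then $(Z_{j+1},R_{j+1})$ is a standard normal pair given $\mathcal F_j$.

Start from $Z_1=\xi_1$, and write $Z=Z_K$ and $R=(R_2,\ldots,R_K)$. By induction, $(Z,R)$ is a standard normal vector independent of $\omega$, and $Z^2+|R|^2=|\xi|^2$. Also $Z=\ip v\xi$ for the unit vector with coordinates $v_j=\sqrt{c_j/w_K}$. Therefore
\begin{equation}\label{res}
|\xi-Zv|=|R|.
\end{equation}

Put $T=Z/|R|$ and $A=\sqrt{w_K}\,(\bar Y_K-C)/|R|$. Then $0\in C$ if and only if $T\in A$. By equivariance, $A$ is a function of $(\omega,R/|R|)$, so it is independent of $(Z,|R|)$. Write $\operatorname{Leb}$ for Lebesgue measure. Since $w_K\leq1$,
\begin{equation}\label{len}
\ell(C)\geq E\chi_{K-1}\cdot E\operatorname{Leb}(A).
\end{equation}

\noindent\underline{Step 2.} We show that validity under truncated normal laws forces overcoverage under the normal law. Fix $\varepsilon,M>0$, and let $\Phi$ be the standard normal distribution function. Validity under the law of $N(0,1)$ conditioned to exceed $-\varepsilon$ says that
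$$P\big(0\notin C,\ \min_j\xi_j>-\varepsilon\big)\leq\alpha\,\Phi(\varepsilon)^K .$$
Let $E_+=\{0\notin C,\ T>M\}$. By scale equivariance, $E_+$ depends only on $(\omega,\xi/|\xi|)$, so it is independent of $|\xi|$. On $E_+\cap\{|\xi|<\varepsilon M\}$ we have $Z>0$ and $|R|<Z/M<\varepsilon$. By \eqref{res}, every $\xi_j$ then exceeds $-\varepsilon$. Thus
$$P(E_+)\,P(\chi_K<\varepsilon M)\leq\alpha\,\Phi(\varepsilon)^K .$$
The reflected law gives the same bound for $\{0\notin C,\ T<-M\}$. Adding the two bounds,
\begin{equation}\label{over}
P\big(T\notin A\cup[-M,M]\big)\leq\kappa\alpha,\qquad \kappa=\frac{2\Phi(\varepsilon)^K}{P(\chi_K<\varepsilon M)} .
\end{equation}

\noindent\underline{Step 3.} The density of $T$ is even and decreasing on $(0,\infty)$. Hence $H(x)=P(|T|\leq x)$ is concave, and a set of measure $2x$ has probability at most $H(x)$. By \eqref{over}, the independence of $A$ and $T$, and Jensen's inequality,
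$$1-\kappa\alpha\leq H\big(\tfrac12E\operatorname{Leb}(A)+M\big).$$
We have $H(q_K(a))=1-a$. So when $\kappa\alpha<1$, \eqref{len} yields
$$\ell(C)\geq L_K(\kappa\alpha)-2M\,E\chi_{K-1}.$$
This holds for every valid equivariant rule. By \eqref{tail}, $\liminf_{\alpha\to0}\ell_K^*(\alpha)/L_K(\alpha)\geq\kappa^{-1/(K-1)}$. Let $M\to\infty$ and then $\varepsilon\to0$. Then $\kappa\to2^{1-K}$, and the bound tends to $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tight}, part 2]
Let $\mu$ be the law of $u=\sqrt c$. For a competing rule and $\psi=0$, let $a(u,x)$ be the probability that $0\in C$, given $u$ and $\xi=x$. By translation equivariance, the corresponding probability that $\theta\in C$ is $a(u,x-\theta u)$. Following \cite{pratt}, we integrate over $\theta$ and change variables to obtain
$$\ell(C)=\iint a(u,x)\,g(u,x)\,\mu(du)\,dx,\qquad g(u,x)=(2\pi)^{-(K-1)/2}e^{-(|x|^2-\ip ux^2)/2}.$$
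Average $a$ over simultaneous permutations of the coordinates of $u$ and $x$. This changes neither $\ell(C)$ nor any coverage probability. The function $x\mapsto\int a(u,x)\mu(du)$ is now symmetric. By exactness and completeness (Appendix \ref{app:back}), it equals $1-\alpha$ almost everywhere.

For fixed $x$, the weight $g$ increases with $|\ip ux|$. Under the constraints $0\leq a\leq1$ and $\int a\,d\mu=1-\alpha$, the inner integral is therefore smallest when $a$ is the indicator of the set of $\mu$-measure $1-\alpha$ on which $|\ip ux|$ is smallest. This is the acceptance set of $\I$.
\end{proof}

\section{Proofs for Section \ref{sec:metric}}

In Theorem \ref{metric} the normalized errors may depend on the split. The next result shows that a monotone dependence does no harm.

\begin{proposition}[Monotone error vectors]\label{mono}
Let $f_1,\ldots,f_K:(0,1)\to[0,\infty)$ be nonincreasing, and put $f(u)=(f_j(u_j))_{j}$. Let $u$ be uniform on the positive orthant of the sphere, and let $\delta$ be as in \eqref{cap}. Then
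$$P\big(f(u)\neq0,\ \angle(u,f(u))\leq\delta\big)\leq\alpha .$$
\end{proposition}

\begin{proof}
Let $E$ be the set of points of the orthant at which the event holds. Suppose that $v,w\in E$ and $\angle(v,w)>2\delta$. Then $f(v)$ makes a strictly smaller angle with $v$ than with $w$, and $f(w)$ makes a strictly smaller angle with $w$ than with $v$. Hence
$$\ip{v-w}{f(v)}>0>\ip{v-w}{f(w)} .$$
But monotonicity gives
$$\ip{v-w}{f(v)-f(w)}=\sum_j(v_j-w_j)\big(f_j(v_j)-f_j(w_j)\big)\leq0,$$
a contradiction. So $E$ has angular diameter at most $2\delta<\pi$. By the isodiametric inequality (Appendix \ref{app:back}), $\sigma(E)$ is at most the measure of one cap of radius $\delta$. By \eqref{cap}, this is $\alpha/2^K$. Thus $P(u\in E)=2^K\sigma(E)\leq\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{metric}]
Let $u=\sqrt c$, $d_j=d(Y_j,\psi)$ and $x_j=\sqrt{m_j}\,d_j^{1/(2\beta)}$. Define the convex set
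$$\Gamma(u)=\{y\in\mathbb R^K:y\neq0,\ \angle(u,y)\leq\delta\}.$$

We first show that $x\notin\Gamma(u)$ implies $\psi\in\mathcal R$. We may assume that $\delta_n>0$. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest $d_j$. The triangle inequality gives $d_{\max}-d_{\min}\leq D$, which settles the case $d_{\min}=0$.

Otherwise put $z_j=(\log d_j)/(2\beta)$. The curve $t\mapsto(\sqrt{m_j}\,e^{tz_j})_j$, for $0\leq t\leq1$, joins $\sqrt m$ to $x$. Its angular speed is the standard deviation of the $z_j$ under weights proportional to $m_je^{2tz_j}$, which is at most half their range. Therefore
$$\delta_n<\angle(\sqrt m,x)\leq\frac{\log(d_{\max}/d_{\min})}{4\beta},$$
where the first inequality uses $\angle(u,x)>\delta$. It follows that $D\geq d_{\max}-d_{\min}\geq(1-e^{-4\beta\delta_n})d_{\max}$, so $\psi\in\mathcal R$. It remains to bound $P(x\in\Gamma(u))$.

For part 1, take independent uniform variables $V_1,\ldots,V_K$, independent of $c$, and define
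$$f_j(t)=\Big(G^{-1}_{\lceil(n-K)t^2\rceil}(V_j)\Big)^{1/(2\beta)} .$$
These functions are nonincreasing, because $G_k$ increases with $k$. Proposition \ref{mono}, applied conditionally on the $V_j$, gives $P(f(u)\in\Gamma(u))\leq\alpha$.

Given $c$, both $x$ and $f(u)$ have independent coordinates. The distribution functions of their $j$th coordinates differ by at most $\Delta_{m_j}$. Every section of $\Gamma(u)$ parallel to a coordinate axis is an interval. So replacing the $j$th coordinate changes the probability of $\Gamma(u)$ by at most $2\Delta_{m_j}$. Summing over $j$ and averaging over $c$ proves part 1.

For part 2, let $\beta'\geq\beta$ be the index of $\tau$. As in \eqref{joint},
$$\big(u,\ n^{-1/2}\tau_n^{1/(2\beta)}x\big)\Rightarrow(u,f(u)),\qquad f_j(t)=t^{1-\beta'/\beta}\,\xi_j^{1/(2\beta)},$$
where the $\xi_j>0$ are i.i.d.\ with law $J$ and independent of $u$. Each $f_j$ is nonincreasing and $f(u)\neq0$. Hence $\angle(u,x)\Rightarrow\angle(u,f(u))$. The portmanteau theorem and Proposition \ref{mono} give $\limsup_nP(x\in\Gamma(u))\leq\alpha$. The bound on the diameter follows from $D\leq2d_{\max}=O_p(1/\tau_n)$ and $\delta_n\to\delta$.
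\end{proof}

\section{Proofs for Section \ref{sec:fixed}}

With deterministic fractions and normal $J$, the vector $Y$ has a positive density on $\mathbb R^K$. So a bounded rule reports a bounded set for almost every $(\omega,y)$.

\begin{proof}[Proof of Theorem \ref{fixed}, part 1]
For necessity, take $\psi=-M$. Let $J$ be the equal mixture, over $j=1,\ldots,K$, of the laws of $c_j^\beta(M+N)$, where $N$ is standard normal. With probability $K^{-K}$, each $\xi_j$ is drawn from the $j$th component. Given this event, $Y$ is a standard normal vector, whatever the value of $M$. Since $C$ is then bounded, the conditional probability that $-M\notin C$ tends to $1$ as $M\to\infty$. Validity forces $\alpha\geq K^{-K}$.

For sufficiency, take $c_j$ proportional to $2^j$. Put $\varepsilon=1/(K+1)$ and $\lambda=2^{\beta\varepsilon}$, and report the interval
$$C=\Big\{\theta:\max_j|Y_j-\theta|\leq\frac D{1-1/\lambda}\Big\},\qquad D=\max_jY_j-\min_jY_j .$$
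If $\psi\notin C$, then $\min_j|Y_j-\psi|>\lambda^{-1}\max_j|Y_j-\psi|>0$. The i.i.d.\ variables $z_j=\beta^{-1}\log_2|\xi_j|$ then form a point of
$$\mathcal E=\{z\in\mathbb R^K:|z_i-z_j-(i-j)|<\varepsilon\text{ for all }i,j\}.$$
It suffices to prove that $\nu^K(\mathcal E)\leq K^{-K}$ for every probability measure $\nu$ on $\mathbb R$. We use the mass-shifting argument of \cite{ms}.

First let $\nu$ range over the probability measures on a fixed finite set, and choose a maximizer of $\nu^K(\mathcal E)$ with smallest support. The coordinates of any point of $\mathcal E$ are strictly increasing. So $\nu^K(\mathcal E)$ is a polynomial in the masses with no repeated factor in any monomial. Suppose that two support points never occur together in a point of $\mathcal E$. Then the polynomial is affine under a transfer of mass between them, and one of them can be removed without loss. This contradicts minimality.

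Hence any two support points are at a distance strictly between $1-\varepsilon$ and $K-1+\varepsilon$. A set of $K+1$ such points would span more than $K(1-\varepsilon)=K-1+\varepsilon$, which is impossible. So the support has at most $K$ points, and at most one point of $\mathcal E$ has positive mass. That mass is at most $K^{-K}$, by the inequality of arithmetic and geometric means.

For general $\nu$, apply this bound to the empirical measure $\nu_k$ of $k$ independent draws from $\nu$. Since $E\,\nu_k^K(\mathcal E)\to\nu^K(\mathcal E)$ as $k\to\infty$, the bound passes to $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}, part 2]
For necessity, fix $\theta$, and let $\varphi(x)$ be the probability that $\theta\notin C$ when $Y_j=\theta+c_j^{-\beta}x_j$ for all $j$. By exactness at $\psi=\theta$ and completeness, the average of $\varphi$ over the $K!$ permutations of its argument equals $\alpha$ almost everywhere. Since $\varphi\geq0$, we get $\varphi\leq K!\,\alpha$ almost everywhere. Consequently $P(\theta\notin C)\leq K!\,\alpha$ when $\psi=0$ and $J=N(0,1)$. For a bounded rule, this probability tends to $1$ as $\theta\to\infty$. Thus $K!\,\alpha\geq1$.

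For sufficiency, take any distinct fractions and $u=u(c,\beta)$. Let $u'$ now be a uniformly random permutation of the coordinates of $u$. With $V$ an independent uniform variable, set
$$\tilde p(\theta)=(1-V)\,P'\big(|\ip{u'}{e(\theta)}|>|\ip u{e(\theta)}|\big)+V\,P'\big(|\ip{u'}{e(\theta)}|\geq|\ip u{e(\theta)}|\big),$$
and report $C=\{\theta:\tilde p(\theta)>\alpha\}$. The vector $e(\psi)$ is a fixed multiple of $\xi$, so it is exchangeable. Hence $\tilde p(\psi)$ is a randomized permutation $p$-value and is uniform. The rule is therefore exact.

For each $u'\neq u$, the calculation leading to \eqref{ends} applies. Each of the two events above holds on a set of $\theta$ that is either empty or a bounded interval containing $\bar Y$. The identity permutation contributes the constant $V/K!\leq\alpha$. So $\tilde p$ does not increase away from $\bar Y$, and it is at most $\alpha$ outside a bounded set. Thus $C$ is a bounded interval.
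\end{proof}

\section{Technical Background}\label{app:back}

We use the following published results.

\medskip\noindent\emph{Regular variation} \citep[Theorem 1.5.2 and Proposition 1.3.6]{bgt}. Suppose that $x\mapsto\tau_{\lfloor x\rfloor}$ is regularly varying with index $\beta$. Then $\tau_{k_n}/\tau_n\to c^\beta$ whenever $k_n/n\to c\in(0,\infty)$, and $\log\tau_n/\log n\to\beta$.

\medskip\noindent\emph{Completeness of order statistics} \citep[Example 4.3.4]{lr}. Let $h$ be a bounded measurable function on $\mathbb R^K$ that is symmetric in its arguments. If $\int h\,dJ^K=0$ for every law $J$ with a density, then $h=0$ almost everywhere.

\medskip\noindent\emph{Isodiametric inequality on the sphere} (due to Schmidt; see \citealp{bs}). For $K\geq3$, a measurable subset of the unit sphere of $\mathbb R^K$ with angular diameter at most $2\delta<\pi$ has surface measure at most that of a cap of angular radius $\delta$. For $K=2$ we apply this only to subsets of a quarter circle, where it is immediate.

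\end{document}
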